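\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\Lm}{\mathcal L(mP_\infty)}
\newcommand{\Ot}{\tilde O}
\newcommand{\dH}{\deg_{\mathcal H}}
\newcommand{\dHm}{\deg_{\mathcal H,m}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Solve}{\mathsf{Solve}}

\begin{document}

\title{Sub-quadratic Decoding of One-point Hermitian Codes by a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result of Nielsen and Beelen that one-point Hermitian codes of length $n$ admit Guruswami--Sudan decoding in $\Ot(n^{(2+\omega)/3}\ell^\omega s)$ field operations and Power decoding in $\Ot(n^{(2+\omega)/3}\ell^\omega)$.
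Both bounds are sub-quadratic when the multiplicity $s$ and the list size or powering parameter $\ell$ are fixed.
Interpolation, root-finding and the key equations are each written as a congruence modulo a product of linear factors, and one recursion solves all three.
The decoders are deterministic and use only textbook polynomial arithmetic and linear algebra.
As in the original, Power decoding is guaranteed to succeed only below half the designed distance minus half the genus.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} article concerns the cost of decoding one-point Hermitian codes of length $n$ beyond half their minimum distance.
Nielsen and Beelen \cite{NB} showed that the Guruswami--Sudan algorithm \cite{GS}, with multiplicity $s$ and list size $\ell$, can be carried out in $\Ot(n^{(2+\omega)/3}\ell^\omega s)$ field operations.
They also showed that Power decoding with $\ell$ powers costs $\Ot(n^{(2+\omega)/3}\ell^\omega)$.
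Throughout, $2\le\omega\le3$ is a feasible exponent for matrix multiplication, and $\Ot$ hides logarithmic factors.

Their proof starts from the generators of the interpolation module found by Lee and O'Sullivan \cite{LO}.
It encodes the weights through two embeddings, and then invokes fast row reduction of polynomial matrices \cite{GJV} and normalisation to weak Popov form \cite{SS}.
Root-finding needs a second algorithm, due to Alekhnovich \cite{Al}, and a study of the sparsity of certain power series.
Beelen, Rosenkilde and Solomatov \cite{BRS} extended the list decoder to all algebraic geometry codes, using fast algorithms for shifted Popov forms and the root-finder of \cite{NRS}.
Beelen and Neiger \cite{BN} improved the dependence on $\ell$.
The recent decoder of Hu, Huang and Ma \cite{HHM} avoids module generators, and takes the interpolation algorithm of \cite{JNSV16} and the root-finder of \cite{NRS} as given.
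Li \cite{Li} avoids polynomial matrices, but his bound is quadratic in $n$ when the number of errors is linear in $n$.

We prove both bounds of \cite{NB}, for all $s$ and $\ell$ and with the same guaranteed decoding radii, without invoking any of these algorithms.
The proof rests on three observations.
First, all the multiplicity conditions together form the single congruence $Q(R+Gz)\equiv0 \bmod G^s$, where $R$ interpolates the received word and $G=x^{q^2}-x$.
Since $G$ splits into linear factors, this can be solved one factor at a time by Gaussian elimination on constant matrices, and the weights only decide the order of the columns.
Second, root-finding is also a congruence modulo a product of linear factors, so one short recursion speeds up both steps.
Third, a message is recovered from its power series by rewriting the series with the curve equation and deleting monomials.
Table~\ref{tbl} compares the ingredients.

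The two special cases of the recursion are known algorithms, going back to Beckermann and Labahn \cite{BL} and to Alekhnovich \cite{Al}.
Our contribution is to prove them together and to reduce both decoders to them directly.
Remarks~\ref{rem:rec} and~\ref{rem:gs} give detailed credit.
We do not recover the generality of \cite{BRS,BN,HHM}, nor the better dependence on $\ell$ in \cite{BN,HHM}.
The claim that Power decoding usually succeeds up to the Sudan radius is supported in \cite{NB} by heuristics and simulation, and we do not prove it either.

Section~\ref{sec:codes} recalls the codes and the arithmetic we use.
Section~\ref{sec:solve} describes the recursion and its two special cases.
Sections~\ref{sec:gs} and~\ref{sec:power} apply it to Guruswami--Sudan decoding (Theorem~\ref{thm:gs}) and to Power decoding (Theorem~\ref{thm:power}), and Section~\ref{sec:end} concludes.

\begin{table}[ht]
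\centering
\begin{tabular}{llll}
\toprule
Task & Nielsen--Beelen \cite{NB} & Hu--Huang--Ma \cite{HHM} & Here\\
\midrule
Multiplicities & module generators \cite{LO} & Jordan blocks, stored expansions & one congruence\\
Finding $Q$ & weight embeddings, \cite{GJV} and \cite{SS} & shifted Popov bases \cite{JNSV16} & Algorithm~\ref{alg}\\
Power series roots & separate analysis of \cite{Al} & root-finder of \cite{NRS} & Algorithm~\ref{alg}\\
Series to message & sparsity bound, back-substitution & \cite{JNSV16} again & deleting monomials\\
\bottomrule
\end{tabular}
\caption{Ingredients of three sub-quadratic Guruswami--Sudan decoders.}
\label{tbl}
\end{table}

\section{One-point Hermitian Codes}
\label{sec:codes}

Let $q$ be a prime power, $\F=\F_{q^2}$ and $n=q^3$.
We work in the function field of the curve $y^q+y=x^{q+1}$ over $\F$, whose genus is $g=q(q-1)/2$.
The following facts are standard \cite{St}.

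\begin{proposition}
\label{prop:facts}
The rational places are $P_\infty$ and $n$ points $P_1,\dots,P_n$.
For each $\alpha\in\F$ there are $q$ points $(\alpha,\beta)$, and $x-\alpha$ is a local parameter at each of them.
The function $G=x^{q^2}-x$ has divisor $\sum_iP_i-nP_\infty$.
The functions with no pole outside $P_\infty$ form the ring $\A=\F[x,y]$.

Let $\dH$ denote pole order at $P_\infty$, with $\dH0=-\infty$.
Then $\dH x=q$ and $\dH y=q+1$.
A non-zero $h\in\A$ has at most $\dH h$ zeros, counted with multiplicity.
For every integer $a$, the space $\{h\in\A:\dH h<a\}$ has dimension at least $a-g$.
\end{proposition}

We store $h\in\A$ in the \emph{standard form} $\sum_{j<q}h_j(x)y^j$, and call the $h_j$ its coordinates.
The non-zero terms have distinct pole orders modulo $q$, so
\begin{equation}
\label{eq:order}
\dH h=\max_j\{q\deg h_j+(q+1)j\}.
\end{equation}
By Proposition~\ref{prop:facts}, $h$ vanishes to order at least $s$ at every $P_i$ if and only if $G^s$ divides $h$ in $\A$.
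This in turn means that $G^s$ divides every coordinate of $h$.

\begin{definition}
For $2g-2<m<n$, the \emph{messages} are the elements of $\Lm=\{f\in\A:\dH f\le m\}$.
The one-point Hermitian code consists of their codewords $(f(P_1),\dots,f(P_n))$.
Its designed distance is $d^\star=n-m$.
\end{definition}

Costs are counted in operations in $\F$.
The only algorithms we quote are the following, all deterministic.
\begin{itemize}
\item[(A1)] Multiplication, division with remainder, gcd, multi-point evaluation and interpolation in degree $d$ cost $\Ot(d)$.
Multiplication in at most three variables is quasi-linear in the dense size.
A product of $\rho\times\rho$ matrices of degree at most $d$ costs $\Ot(\rho^\omega d)$.
See \cite{GG}.
\item[(A2)] A composition $a(b)$ of non-constant univariate polynomials costs $\Ot(\deg a\deg b)$ over $\F$, and $\Ot(d\deg a\deg b)$ over $\F[x]/(x^d)$.
This follows from (A1) by splitting $a$ into halves, $a(b)=a_0(b)+b^h a_1(b)$.
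\item[(A3)] For $K\in\F^{\rho\times\rho}$, Gaussian elimination finds in $\Ot(\rho^\omega)$ a unit upper triangular matrix $U$ such that the non-zero columns of $KU$ are linearly independent \cite{IMH}.
\end{itemize}

\begin{lemma}
\label{lem:arith}
Given $\bm r\in\F^n$, one finds in $\Ot(n)$ an $R\in\A$ with $R(P_i)=r_i$ for all $i$ and with coordinates of degree less than $q^2$.
Encoding a message costs $\Ot(n)$.
A product in $\A[z]$ of elements of $z$-degree at most $\ell$, with coordinates of degree at most $d$ where $d\ge q$, costs $\Ot((\ell+1)qd)$.
\end{lemma}
\begin{proof}
For each $\alpha\in\F$, interpolate in $y$ through the $q$ points above $\alpha$.
Then interpolate each of the $q$ coefficients in $x$.
Encoding reverses these two steps.
For a product, multiply in three variables and replace $y^{q+j}$ by $x^{q+1}y^j-y^{j+1}$ for $0\le j\le q-2$.
\end{proof}

\section{Solving Congruences by Substitution}
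\label{sec:solve}

The curve plays no role in this section.
Let $\Phi$ be a tuple of polynomials over $\F[x]$ in the unknowns $\bm z=(z_1,\dots,z_\rho)$.
A \emph{substitution} is a $\rho$-tuple of such polynomials which have degree at most one in $\bm z$.

\begin{definition}
\label{def:param}
Let $D\in\F[x]$ be non-zero.
A list of substitutions \emph{parametrises} $\Phi\equiv0\bmod D$ if
\begin{enumerate}
\item $D$ divides every coefficient of $\Phi\circ T$, for each $T$ in the list;
\item each $\bm u\in\F[x]^\rho$ with $\Phi(\bm u)\equiv0\bmod D$ equals $T(\bm v)$ for some $T$ in the list and some $\bm v\in\F[x]^\rho$.
\end{enumerate}
\end{definition}

Fix $\alpha_1,\dots,\alpha_d\in\F$, not necessarily distinct, and put $D_{i,j}=\prod_{i<t\le j}(x-\alpha_t)$.
Suppose that we can handle one linear factor.
That is, we have a procedure $\Step(\Psi,\alpha)$ which reads only $\Psi\bmod(x-\alpha)$, and which parametrises $\Psi\equiv0\bmod(x-\alpha)$ by substitutions of $x$-degree at most one.
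We then treat the factors in turn:
\begin{equation}
\label{eq:iter}
\T_0=[\,\bm z\,],\qquad
\T_t=\big[\,T\circ S\ :\ T\in\T_{t-1},\ S\in\Step\big((\Phi\circ T)/D_{0,t-1},\ \alpha_t\big)\big].
\end{equation}
By induction, $\T_t$ parametrises $\Phi\equiv0\bmod D_{0,t}$.
The first condition is clear.
For the second, a solution modulo $D_{0,t}$ has the form $T(\bm v)$ with $T\in\T_{t-1}$.
Then $\bm v$ solves $(\Phi\circ T)/D_{0,t-1}\equiv0\bmod(x-\alpha_t)$, so it is a value of one of the $S$.

Algorithm~\ref{alg} performs the same steps, with the compositions bracketed as a balanced tree.

\begin{algorithm}[ht]
\caption{$\Solve(\Psi,i,j)$: parametrise $\Psi\equiv0\bmod D_{i,j}$}
\label{alg}
\begin{algorithmic}[1]
\State $\Psi\gets\Psi\bmod D_{i,j}$ and $h\gets\lfloor(i+j)/2\rfloor$
\State \textbf{if} $j=i+1$ \textbf{then return} $\Step(\Psi,\alpha_j)$
\For{$T\in\Solve(\Psi,i,h)$}
  \State $\Psi_T\gets(\Psi\circ T\bmod D_{i,j})/D_{i,h}$
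  \State output $T\circ S$ for each $S\in\Solve(\Psi_T,h,j)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:rec}
$\Solve(\Phi,0,d)$ returns $\T_d$.
Suppose that $\deg_x\Phi\le d$, that every $\T_t$ has at most $N$ entries, and that $\Step$ costs $\Ot(C)$.
Suppose also that each computation in Lines 1, 4 and 5, other than the recursive call, costs $\Ot(C\delta)$ on operands of $x$-degree $O(\delta)$.
Then the total cost is $\Ot(NCd)$.
\end{lemma}
\begin{proof}
Let $\T(\Psi,i,j)$ be the list which \eqref{eq:iter} produces from $\Psi$ and $\alpha_{i+1},\dots,\alpha_j$.
Adding a multiple of $D_{i,j}$ to $\Psi$ changes the input to the step at $\alpha_t$ by a multiple of $D_{t-1,j}$, which that step does not see.
So the list depends only on $\Psi\bmod D_{i,j}$.
Since composition is associative, it consists of the $T\circ S$ with $T\in\T(\Psi,i,h)$ and $S\in\T(\Psi_T,h,j)$.
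By induction on $j-i$, it is the output of $\Solve(\Psi,i,j)$.

Now consider all calls with a given pair $(i,j)$.
They correspond to the entries of $\T_i$, their loop iterations to the entries of $\T_h$, and their outputs to the entries of $\T_j$.
There are thus at most $N$ of each.
When substitutions are composed their $x$-degrees at most add, so all operands have $x$-degree $O(j-i)$.
These calls therefore cost $\Ot(NC(j-i))$ together, excluding recursion.
On each of the $O(\log d)$ levels of the recursion, the lengths $j-i$ add up to at most $d$.
\end{proof}

It remains to supply $\Step$ in two cases.

\subsection{Linear Congruences with Weights}

For weights $\bm w\in(\frac12\mathbb Z)^\rho$ and $\bm u\in\F[x]^\rho$, put $\deg_{\bm w}\bm u=\max_j\{q\deg u_j+w_j\}$.

\begin{proposition}
\label{prop:lin}
Let $M\in\F[x]^{\rho\times\rho}$ have degree at most $d$.
In $\Ot(\rho^\omega d)$ one can compute non-zero solutions $\bm b_1,\dots,\bm b_\rho$ of $M\bm u\equiv0\bmod D_{0,d}$ with the following property.
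For every non-zero solution $\bm u$, there is a $j$ such that $\deg_{\bm w}\bm u-\deg_{\bm w}\bm b_j$ is a non-negative integer.
\end{proposition}
\begin{proof}
We describe $\Step$ for a system which is $K\bm z$ modulo $x-\alpha$, where $K\in\F^{\rho\times\rho}$.
Number the unknowns so that $w_1\le\dots\le w_\rho$, and take $U$ from (A3).
Let $E$ be the diagonal matrix whose $j$th entry is $x-\alpha$ if column $j$ of $KU$ is non-zero, and $1$ otherwise.
The non-zero columns are independent, so $KU\bm v\equiv0\bmod(x-\alpha)$ if and only if $\bm v\in E\,\F[x]^\rho$.
Hence $\Step$ can return the single substitution $UE\bm z$.

Both $U$ and $U^{-1}$ add to each entry of a vector only constant multiples of later entries, whose weights are no smaller.
Neither can increase $\deg_{\bm w}$, so both preserve it.
Therefore
\begin{equation}
\label{eq:iso}
\deg_{\bm w}(UE\bm v)=\deg_{\bm w'}\bm v\quad\text{for all }\bm v,\qquad\text{where }w'_j=w_j+q\deg E_{jj}.
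\end{equation}
The next step uses $\bm w'$ in place of $\bm w$.
This is compatible with Algorithm~\ref{alg}: every list has one entry, so the steps are executed once each, in the order $1,\dots,d$.

Compositions are matrix products, so Lemma~\ref{lem:rec} applies with $N=1$ and $C=\rho^\omega$.
It yields a matrix $B$ such that the solutions are exactly the vectors $B\bm v$.
Chaining \eqref{eq:iso} gives $\deg_{\bm w}(B\bm v)=\max_j\{q\deg v_j+w^*_j\}$, where $\bm w^*$ denotes the final weights.
In particular column $\bm b_j$ of $B$ has weighted degree $w_j^*$, and these columns have the stated property.
\end{proof}

\subsection{Congruences in One Unknown}

\begin{proposition}
\label{prop:uni}
Let $\ell\ge1$ and $k\ge q$, and let $\Phi\in\F[x][z]$ be non-zero with $\deg_z\Phi\le\ell$ and $\deg_x\Phi\le k$.
In $\Ot(q\ell^2k)$ one can parametrise $\Phi\equiv0\bmod x^k$ by at most $\ell$ substitutions of the form $a+x^\delta z$ with $a\in\F[x]$.
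\end{proposition}
\begin{proof}
Here $d=k$ and every $\alpha_t$ is $0$.
Given $\Psi$, let $p=\Psi|_{x=0}\in\F[z]$.
If $p=0$, then $\Step$ returns $z$.
Otherwise it returns $c+xz$ for each root $c\in\F$ of $p$.
This parametrises $\Psi\equiv0\bmod x$, and all compositions have the stated form.

We bound the lengths of the lists.
For non-zero $V\in\F[x][z]$, let $\overline V\in\F[z]$ be the coefficient of the lowest power of $x$ occurring in $V$.
Suppose that $p\neq0$, so that $p=\overline\Psi$, and let $c$ be a root of multiplicity $\mu$.
Then $\Psi(c+z)=\sum_ju_j(x)z^j$ with $u_\mu(0)\ne0$.
In $\Psi(c+xz)=\sum_ju_jx^jz^j$ the power $x^\mu$ occurs, while the terms with $j>\mu$ are divisible by $x^{\mu+1}$.
Hence $\deg\overline{\Psi(c+xz)}\le\mu$.
The multiplicities add up to at most $\deg\overline\Psi$, so
\[
\sum_{T\in\T_t}\max\{1,\ \deg\overline{\Phi\circ T}\}
\]
does not increase with $t$.
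It is at most $\ell$ for $t=0$, so we can take $N=\ell$.

To find the roots of $p$, use $z^{q^2}-z=\prod_{b\in\F_q}(z^q+z-b)$.
The roots of these factors are tabulated once, in $\Ot(q^2)$.
Reduce $z^q+z$ modulo $p$, compute $\gcd(p,z^q+z-b)$ for each $b$, and evaluate each non-constant gcd at the $q$ roots of its factor.
The degrees of the gcds add up to at most $\ell$, so this costs $\Ot(q\ell)$.
By (A2), Lemma~\ref{lem:rec} now applies with $C=q\ell$.
\end{proof}

\begin{remark}
\label{rem:rec}
In the linear case, Algorithm~\ref{alg} is the order basis recursion of \cite{BL} with the elimination step of \cite{GJV}, where it is one subroutine of the row reduction algorithm.
Versions for other split moduli appear in \cite{Ni,JNSV17}.
In one unknown, the step and the multiplicity count are due to Roth and Ruckenstein \cite{RR}, and the recursion is essentially Alekhnovich's \cite{Al}, analysed in \cite[Appendix A]{NB}.
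Definition~\ref{def:param} then corresponds to the basic root sets of \cite{NRS}.
Splitting $p$ by the trace is an idea of Berlekamp \cite{Be}.
\end{remark}

\section{Fast Guruswami--Sudan Decoding}
\label{sec:gs}

Let $\bm r\in\F^n$ be the received word, let $R$ be as in Lemma~\ref{lem:arith}, and let $s,\ell\ge1$.
For $Q=\sum_tQ_tz^t\in\A[z]$, put $\dHm Q=\max_t\{\dH Q_t+tm\}$.

\begin{definition}
Let $\phi$ be a local parameter at $P_i$.
We say that $Q$ has \emph{multiplicity at least $s$} at $(P_i,r_i)$ if its expansion $\sum\gamma_{j,h}\phi^j(z-r_i)^h$ has no term with $j+h<s$.
Equivalently, $\phi^s$ divides $Q(r_i+\phi z)$ in $\F[[\phi]][z]$.
Let $\M$ be the set of $Q$ with $\deg_zQ\le\ell$ which satisfy this for every $i$.
\end{definition}

\begin{theorem}
\label{thm:gs}
A non-zero $Q\in\M$ of minimal $\dHm$, all its roots in $\Lm$, and their codewords can be computed deterministically in $\Ot(n^{(2+\omega)/3}\ell^\omega s)$ operations.
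If $\M$ has a non-zero element with $\dHm$ less than $s(n-\tau)$, then these codewords include all those within distance $\tau$ of $\bm r$.
Such an element exists for every $\bm r$ when the integer $\tau$ satisfies
\begin{equation}
\label{eq:radius}
\tau<\Big(1-\frac{s+1}{2(\ell+1)}\Big)n-\frac{\ell m}{2s}-\frac gs .
\end{equation}
\end{theorem}

As $s,\ell\to\infty$ with $s/\ell\to\sqrt{m/n}$, the right-hand side tends to the Johnson radius $n-\sqrt{nm}$.
We prove the theorem at the end of this section.

\subsection{Finding $Q$ from a Single Congruence}

\begin{lemma}
\label{lem:cong}
A polynomial $Q\in\A[z]$ with $\deg_zQ\le\ell$ lies in $\M$ if and only if $Q(R+Gz)\equiv0\bmod G^s$.
\end{lemma}
\begin{proof}
Since $R(P_i)=r_i$ and $G$ has a simple zero at $P_i$, we have $R+Gz=r_i+\phi\cdot(a+bz)$ with $a,b\in\F[[\phi]]$ and $b$ a unit.
The map $z\mapsto a+bz$ is an automorphism of $\F[[\phi]][z]$ fixing $\phi$.
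So the condition at $P_i$ says that $\phi^s$ divides every coefficient of $Q(R+Gz)$.
This holds at all $P_i$ exactly when $G^s$ divides every coefficient.
\end{proof}

\begin{proposition}
\label{prop:Q}
A non-zero $Q\in\M$ of minimal $\dHm$ can be computed in $\Ot(q^{2+\omega}\ell^\omega s)$, and it satisfies $\dHm Q\le sn$.
\end{proposition}
\begin{proof}
The $\rho=q(\ell+1)$ elements $y^jz^t$, with $j<q$ and $t\le\ell$, are an $\F[x]$-basis for the polynomials of $z$-degree at most $\ell$.
Let $M$ be the matrix of the $\F[x]$-linear map $Q\mapsto Q(R+Gz)$ in this basis, reduced modulo $G^s$.
Its columns are the $y^j(R+Gz)^t\bmod G^s$.
Each column after the first is obtained from an earlier one by multiplying by $y$ or by $R+Gz$ and reducing.
By Lemma~\ref{lem:arith} this costs $\Ot(\ell sn)$ per column, and $\Ot(q^4\ell^2s)$ in all.

Give $y^jz^t$ the weight $(q+1)j+tm$, so that $\deg_{\bm w}=\dHm$ by \eqref{eq:order}.
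The modulus $G^s=\prod_{\alpha\in\F}(x-\alpha)^s$ has $d=sq^2$ linear factors.
By Lemma~\ref{lem:cong} and Proposition~\ref{prop:lin}, a $\bm b_j$ of least weighted degree is the required $Q$, and it is found in $\Ot((q\ell)^\omega sq^2)$.
The degree bound holds because $G^s\in\M$.
\end{proof}

\subsection{Root-finding}

Let $v$ be the valuation at the point $(0,0)$, where $x$ is a local parameter.
Iterating $y=x^{q+1}-y^q$ gives the expansion
\begin{equation}
\label{eq:y}
y=\sum_{i\ge0}(-1)^ix^{(q+1)q^i},
\end{equation}
so $v(y)=q+1$.
We first show how to recover a message from the beginning of its expansion.

\begin{lemma}
\label{lem:back}
Given $a\in\F[x]$ of degree at most $m$, one can compute in $\Ot(q^4)$ a message $\hat f$, in standard form, such that any message $f$ with $v(f-a)>m$ equals $\hat f$.
\end{lemma}
\begin{proof}
By the curve equation, the monomials $x^iy^j$ with $0\le i\le q$ and $j\ge0$ span $\A$.
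Their valuations $i+(q+1)j$ are distinct, and so are their pole orders $qi+(q+1)j$.
In particular they form a basis.
Expand $a$ in this basis, and let $\hat f$ be what remains after deleting the monomials of pole order greater than $m$.

Suppose that $f$ is a message with $v(f-a)>m$.
Then $f$ involves only monomials of pole order at most $m$.
On the other hand, $a-f$ involves only monomials of valuation greater than $m$, and hence of pole order greater than $m$.
Thus $f=\hat f$.

To compute the expansion, write
\[
a=\sum_{i=0}^qx^ia_i(x^{q+1})=\sum_{i=0}^qx^ia_i(y^q+y),\qquad\deg a_i<q^2 .
\]
By (A2), each of these $q+1$ compositions costs $\Ot(q^3)$.
Finally, bring $\hat f$ to standard form by long division in $y$ by $y^q+y-x^{q+1}$.
No monomial of pole order above $m$ arises.
So there are fewer than $q^2$ steps, each consisting of two additions of polynomials in $x$ of degree less than $q^2$.
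\end{proof}

\begin{proposition}
\label{prop:roots}
Let $Q\in\A[z]$ be non-zero, with $\deg_zQ\le\ell$ and $\dHm Q<k$ for an integer $k\ge n$.
All roots of $Q$ in $\Lm$ can be computed in $\Ot(q\ell^2k)$.
\end{proposition}
\begin{proof}
Substitute \eqref{eq:y} into $Q$ and truncate modulo $x^k$, obtaining $\Phi\in\F[x][z]$.
By Horner's rule in $y$ this costs $\Ot(q\ell k)$.
If $Q_ez^e$ is the top term of $Q$, then
\[
v(Q_e)\le\dH Q_e<k-em .
\]
So $\Phi$ is non-zero of $z$-degree $e$, and its top coefficient has valuation $v(Q_e)$.
Apply Proposition~\ref{prop:uni}.
For each substitution $a+x^\delta z$ it returns, $x^k$ divides the coefficient of $z^e$ in $\Phi(a+x^\delta z)$.
This means $v(Q_e)+e\delta\ge k$, which forces $\delta>m$.

If $f\in\Lm$ is a root of $Q$, then its expansion modulo $x^k$ solves $\Phi\equiv0\bmod x^k$.
Hence $v(f-a)\ge\min\{\delta,k\}>m$ for one of the at most $\ell$ substitutions.
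Applying Lemma~\ref{lem:back} to each $a\bmod x^{m+1}$ therefore gives candidates which include all the roots, at a cost of $\Ot(\ell q^4)$.
Test each candidate by evaluating $Q$ at it with Horner's rule in $z$.
All intermediate values have pole order less than $k$, so a test costs $\Ot(\ell k)$ by Lemma~\ref{lem:arith}.
As $k\ge q^3$, all these costs are within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Apply Proposition~\ref{prop:Q}, then Proposition~\ref{prop:roots} with $k=sn+1$, and encode the at most $\ell$ roots.
The cost is $\Ot(q^{2+\omega}\ell^\omega s+q^4\ell^2s)$, which is as claimed because $\omega\ge2$ and $n=q^3$.

The remaining statements are the usual argument of \cite{GS}.
Suppose that $\dHm Q<s(n-\tau)$, and that the message $f$ satisfies $f(P_i)=r_i$ at $n-\tau$ or more points.
At each of them $f\in r_i+\phi\,\F[[\phi]]$, so $\phi^s$ divides $Q(f)$.
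Thus $Q(f)$ has at least $s(n-\tau)$ zeros, while $\dH Q(f)<s(n-\tau)$.
Hence $Q(f)=0$.

Finally, membership of $\M$ imposes $ns(s+1)/2$ linear conditions.
By Proposition~\ref{prop:facts}, the polynomials with $\deg_z\le\ell$ and $\dHm<s(n-\tau)$ form a space of dimension at least $\sum_{t=0}^\ell(s(n-\tau)-tm-g)$.
Inequality \eqref{eq:radius} says exactly that this sum exceeds $ns(s+1)/2$.
\end{proof}

\begin{remark}
\label{rem:gs}
For Reed--Solomon codes, the coefficients of the congruence in Lemma~\ref{lem:cong} give the divisibility conditions used by Zeh, Gentner and Augot \cite{ZGA}.
The use of the top coefficient to show $\delta>m$ appears in \cite[Lemma 3.10]{HHM}.
The expansion \eqref{eq:y} and the basis in Lemma~\ref{lem:back} are those of \cite[Appendix B]{NB}.
There the coefficients are found one at a time by back-substitution, which is what calls for a sparsity estimate.
\end{remark}

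\section{Fast Power Decoding}
\label{sec:power}

Power decoding was introduced for Reed--Solomon codes by Schmidt, Sidorenko and Bossert \cite{SSB}.
We use the formulation for Hermitian codes given in \cite{NB}.
Let $f$ be the sent message, let $\E=\{i:r_i\ne f(P_i)\}$, and let $\ell\ge1$.

\subsection{Key Equations}

\begin{definition}
A \emph{solution of the key equations} is a tuple $(\lambda,\psi_1,\dots,\psi_\ell)\in\A^{\ell+1}$ with $\lambda\ne0$ and
\begin{equation}
\label{eq:key}
\lambda R^t\equiv\psi_t\bmod G,\qquad\dH\psi_t\le\dH\lambda+tm,\qquad t=1,\dots,\ell .
\end{equation}
It is \emph{minimal} if $\dH\lambda$ is as small as possible.
\end{definition}

Modulo $G$, the power $R^t$ is the interpolant of $(r_1^t,\dots,r_n^t)$, so these are the equations of \cite{NB}.
Let the \emph{error locator} $\Lambda\in\A$ be a non-zero function of least pole order which vanishes at $P_i$ for all $i\in\E$.
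The dimension bound in Proposition~\ref{prop:facts} gives $\dH\Lambda\le|\E|+g$.
Since $\Lambda(R^t-f^t)$ vanishes at every $P_i$, the tuple $(\Lambda,\Lambda f,\dots,\Lambda f^\ell)$ is a solution.
So is $(G,0,\dots,0)$.
Every minimal solution therefore satisfies
\begin{equation}
\label{eq:lambda}
\dH\lambda\le\min\{|\E|+g,\ n\}.
\end{equation}

\subsection{Solving the Key Equations}

The Power decoder computes a minimal solution.
It returns $\psi_1/\lambda$ if this is a message, and declares failure otherwise.

\begin{theorem}
\label{thm:power}
The Power decoder can be run deterministically in $\Ot(n^{(2+\omega)/3}\ell^\omega)$ operations.
It returns the sent message $f$ in each of the following cases:
\begin{enumerate}
\item $|\E|\le(d^\star-g-1)/2$;
\item $|\E|<d^\star-g$ and the computed $\lambda$ is a scalar multiple of $\Lambda$.
\end{enumerate}
Whenever it returns a message, the corresponding codeword is within distance $|\E|+g$ of $\bm r$.
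\end{theorem}
\begin{proof}
The congruences in \eqref{eq:key} form an $\F[x]$-linear system modulo $G$ in $\rho=q(\ell+1)$ coordinates.
We make it square by adding $q$ zero rows.
Its matrix is read off from the products $y^jR^t\bmod G$, which cost $\Ot(q\ell n)$ in all.
Give coordinate $j$ of $\lambda$ the weight $(q+1)j+\frac12$, and coordinate $j$ of $\psi_t$ the weight $(q+1)j-tm$.
The weighted degree of a non-zero tuple is then
\[
\max\{\dH\lambda+\tfrac12,\ \dH\psi_1-m,\ \dots,\ \dH\psi_\ell-\ell m\}.
\]
This is a non-integer exactly when $\lambda\ne0$ and the inequalities in \eqref{eq:key} hold, and then it equals $\dH\lambda+\frac12$.
Apply Proposition~\ref{prop:lin} with $d=q^2$, at a cost of $\Ot((q\ell)^\omega q^2)$.
Taking $\bm u$ there to be a minimal solution shows that some $\bm b_j$ is also one.
So we select a $\bm b_j$ of least non-integer weighted degree.

By \eqref{eq:lambda}, $\dHm(\lambda z-\psi_1)\le n+m<2n$.
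Proposition~\ref{prop:roots}, applied to this linear polynomial with $k=2n$, finds $\psi_1/\lambda$ or shows that it is not a message.
This costs $\Ot(q^4)$, and the complexity bound follows.

Now put $h=\psi_1-\lambda f$.
Then $h(P_i)=\lambda(P_i)(r_i-f(P_i))$ for all $i$, and $\dH h\le|\E|+g+m$ by \eqref{eq:lambda}.
In the first case $h$ has at least $n-|\E|>|\E|+g+m$ zeros.
In the second it has $n>|\E|+g+m$ zeros.
In both cases $h=0$, so the decoder returns $f$.

Finally, if the decoder returns $\hat f$, then $\lambda(P_i)(r_i-\hat f(P_i))=0$ for all $i$.
So the codeword of $\hat f$ differs from $\bm r$ in at most $\dH\lambda\le|\E|+g$ positions.
\end{proof}

\section{Conclusion}
\label{sec:end}

Both complexity bounds of Nielsen and Beelen follow from one recursion for congruences modulo a product of linear factors.
Its step is Gaussian elimination when the congruence is linear, and root-finding in $\F$ when there is one unknown.
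Two features of the Hermitian curve keep the reduction short.
The evaluation points are exactly the zeros of a split polynomial in $x$, and the curve equation turns a polynomial in $x^{q+1}$ into a polynomial in $y$.

\end{document}
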